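# Random Utility Learners Have Nearly Linear Worst-Case Swap Regret with Four or More Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random utility learners can attain external regret of order $\sqrt T$, which brings their play close to coarse correlated equilibrium. This paper studies swap regret, the guarantee behind correlated equilibrium. With at least four alternatives, every random utility learner has worst-case swap regret of order at least $T/(\log T)^7$, although unrestricted learners attain $O(\sqrt T)$. The utility of an alternative may be any random function of its own payoff history, with arbitrary correlation across alternatives. The proof uses only regularity, the property that enlarging a menu never makes an existing alternative more likely. Every algorithm with a polynomial swap regret rate must therefore exhibit a decoy effect. For additive models with random, payoff-independent recency weights and a fixed number $N\ge3$ of alternatives, the optimal swap regret is $T/\log T$ up to a factor $O(\log\log T)$.

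## 1. Introduction

Melo (2025) places the Random Utility Model (RUM) inside an online decision problem. In his Social Surplus Algorithm (SSA), a decision maker (DM) adds a preference shock to the cumulative payoff of each alternative and picks the largest sum. He proves Hannan consistency for a wide range of shock distributions, with or without recency bias, and concludes that such learners approach the set of coarse correlated equilibria.

A coarse correlated equilibrium leaves room for systematic mistakes. A player may find that, on the occasions when she chose one alternative, a particular other one would have paid more. Swap regret measures these mistakes, and play approaches correlated equilibrium when every player's average swap regret vanishes. With a fixed number of alternatives, this stronger guarantee costs only a constant factor: swap regret $O(\sqrt T)$ is attainable (Blum and Mansour, 2007). The standard algorithms, however, compute stationary distributions of Markov chains and have no evident reading as utility maximization.

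Can a RUM do as well, given suitable shocks and a suitable treatment of the past? We show that it cannot, and that the obstacle is the most basic testable implication of random utility.

The paper makes three contributions. First, with $N\ge4$ alternatives, every *regular* learning rule has worst-case swap regret $\Omega(T/(\log T)^7)$. This covers every RUM in which an alternative is evaluated on its own payoff history. We assume nothing about linearity, monotonicity, smoothness or stationarity of that evaluation. The bound also covers separable regularizers and all rules under which the alternatives are substitutes.

Second, the argument is quantitative. Any rule that beats the bound on all menus of at most three alternatives must violate regularity by $\Omega((\log T)^{-3})$ per period on some payoff sequence. Such violations are known as decoy effects and are usually regarded as anomalies. Here they are necessary for fast learning.

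Third, we nearly determine the optimal rate for additive RUMs with recency bias. For fixed $N\ge3$ it lies between $T/\log T$ and $T\log\log T/\log T$, up to constants. The upper bound adapts an argument of Dagan et al. (2024) and Peng and Rubinstein (2024). The lower bounds are the new results.

Section 2 describes the model and Section 3 states the main theorem. Sections 4 and 5 treat recency bias and games. Section 6 discusses earlier work and Section 7 lists open questions. All proofs are in Appendix A.

**Notation.** Logarithms are natural unless a base is shown, and $y_+=\max\{y,0\}$. The symbols $c_0$ and $C$ denote positive absolute constants that may differ between statements. A *path* is a vector in $\mathbb R^T$. Operations on paths are coordinatewise, and a scalar is identified with a constant path.

## 2. Online decision problems and regular learning rules

Let $A=\{1,\dots,N\}$ be the set of alternatives and $T\ge2$ the horizon. Alternative $i$ pays $u_{it}\in[-1,1]$ in period $t$. The DM faces a menu $M\subseteq A$, which stays fixed over time. After each period she observes the payoffs of all alternatives in $M$.

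**Definition 1.** A *learning rule* specifies, for every nonempty menu $M$ and period $t$, a distribution $x^M_t$ on $M$ as a Borel function of $(u_{is})_{i\in M,\,s<t}$. It may depend on $T$. Its worst-case *swap regret* on $M$ is
$$
\mathrm{SR}^T(M)=\sup_{u}\ \max_{\pi:M\to M}\ \sum_{t=1}^T\sum_{i\in M}x^M_{it}\,\big(u_{\pi(i)t}-u_{it}\big).
$$

The supremum is over payoff sequences fixed in advance. Restricting $\pi$ to constant maps gives external regret.

**Definition 2.** A learning rule is *regular* if $x^{M'}_{it}\le x^M_{it}$ for all $i\in M\subseteq M'$, all periods and all payoff sequences.

### 2.1. Random utility learners

**Definition 3.** A *random utility learner* assigns to alternative $i$ in period $t$ a utility
$$
\Psi_{it}(u_{i1},\dots,u_{i,t-1};\omega)
$$
and chooses a maximizer in her menu, breaking ties by a fixed order. The $\Psi_{it}$ are arbitrary measurable functions. The random element $\omega$ has a law that depends on neither the payoffs nor the menu.

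The SSA is the case $\Psi_{it}=\sum_{s<t}u_{is}+\eta\epsilon_{it}$, with any joint law for the shocks. The definition also allows discounting, extrapolation, random coefficients, sampled memories, and nonlinear evaluations such as the best payoff seen so far. Its one substantive restriction is that an alternative's utility does not depend on the other alternatives' payoffs. Without some such restriction, every rule on a fixed menu would be a RUM.

**Proposition 1.** *The following learning rules are regular:*

*(i) every random utility learner;*

*(ii) Follow-the-Regularized-Leader with a separable regularizer. This rule maximizes $\sum_{i\in M}[x_i\sum_{s<t}u_{is}-\mathcal R_{it}(x_i)]$ over distributions on $M$, where each $\mathcal R_{it}$ is continuous and strictly convex on $[0,1]$.*

Part (i) is the observation of Block and Marschak (1960). Part (ii) is familiar from additive perturbed utility (Fudenberg, Iijima and Strzalecki, 2015).

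## 3. Regularity and swap regret

For an arbitrary learning rule, define its average swap regret on small menus and its *decoy effect* by
$$
\rho=\frac1T\max_{|M|\le3}\mathrm{SR}^T(M),
\qquad
\delta=\max_{\substack{i\in M\subseteq M'\\ |M'|\le4}}\ \sup_u\ \frac1T\sum_{t=1}^T\big(x^{M'}_{it}-x^M_{it}\big)_+ .
$$
Regular rules have $\delta=0$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $N\ge4$ and $T\ge2$, every learning rule satisfies*
$$
\rho\ge\frac{c_0}{(\log T)^7}\qquad\text{or}\qquad\delta\ge\frac{c_0}{(\log T)^3}.
$$

Thus a regular rule already has nearly linear swap regret on a menu of at most three alternatives. The fourth alternative is needed only to invoke regularity. Menus of two would not suffice. On them, swap regret is at most twice the positive part of external regret, so the logit SSA attains $O(\sqrt T)$.

The theorem also applies to a DM who only ever faces the full menu. Say that a rule on $A$ has the *substitutes property* if raising a past payoff of one alternative never raises the probability of another.

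**Corollary 1.** *Let $N\ge4$ and $T\ge2$. If a rule is regular, or has the substitutes property, then*
$$
\mathrm{SR}^T(A)\ge\frac{c_0\,T}{(\log T)^7}.
$$
*In particular, this holds for every random utility learner.*

Conversely, take any algorithm with swap regret $O(T^{1-\beta})$ for some $\beta>0$, such as that of Blum and Mansour, and run it on each menu. By Theorem 1, its decoy effect is at least $c_0(\log T)^{-3}$ for all large $T$.

### 3.1. The idea of the proof

Consider three alternatives $a,b,c$, where $a$ pays slightly more than the average of $b$ and $c$. Regularity implies
$$
\mathbb P(a\text{ is chosen})\ \ge\ 1-\mathbb P(b\text{ is chosen from }\{a,b\})-\mathbb P(c\text{ is chosen from }\{a,c\}).
$$
We show that, for suitable payoffs, a regular rule with small swap regret satisfies this almost with equality. The probability of $a$ is then fixed by two binary comparisons, each made without seeing the third alternative.

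Nature now makes the two comparisons statistically alike, but lets one of them anticipate the other. Up to constants, $a-c$ is a Gaussian path $g$, and $b-a$ is a small rotation $f$ of $g$. The two paths have the same law. Yet any assessment of the past that responds properly to a constant shift predicts $f_t$ better when applied to $g$ than when applied to $f$ itself. The advantage is of order $1/\log T$ per unit of rotation.

The DM picks $a$ when her assessment of $g$ is favorable and her assessment of $f$ is not. On those occasions she underestimates $f_t$, so replacing $a$ by $b$ is profitable.

## 4. Recency bias

A sharper bound holds for the additive models closest to the SSA.

**Definition 4.** A *recency-biased RUM* chooses in period $t$ a maximizer of
$$
\sum_{k=1}^{t-1}w_{tk}\,u_{i,t-k}+\epsilon_{it},\qquad w_{t1}\ge w_{t2}\ge\dots\ge w_{t,t-1}\ge0 ,
$$
with ties broken by a fixed order. The weights and shocks may be random and dependent. Their joint law may depend on $t$ and $T$, but not on the payoffs.

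Equal weights give the SSA. The weights $1+S^{-1}\mathbf 1\{k\le S\}$ give the $S$-step recency bias of Melo (2025). Geometric and hyperbolic discounting are also included, with fixed or random parameters.

**Theorem 2.** *For all $N\ge3$ and $T\ge2$, every recency-biased RUM satisfies*
$$
\mathrm{SR}^T(A)\ge \frac{c_0\,T}{\log T}.
$$

A mixed logit model with a random memory length nearly attains this bound.

> **Algorithm 1 (logit choice with random recency).**
>
> 1. Set $\eta=1/(\log T\log N)$, $m=3(\log T)^2\log N$ and $J=\max\{1,\lfloor\log T/(2\log m)\rfloor\}$.
> 2. Initialize $\theta^j_1=0\in\mathbb R^N$ for $j=0,\dots,J$.
> 3. In period $t$, draw $j$ uniformly from $\{1,\dots,J\}$. Choose a maximizer of $\theta^j_{it}+\eta\epsilon_{it}$, where the shocks are independent standard Gumbel variables.
> 4. Observe $u_t$ and set $\theta^j_{t+1}=\theta^j_t+m^{-j}(u_t-\theta^j_t)$ for every $j$.

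**Proposition 2.** *For $N,T\ge3$, Algorithm 1 is a recency-biased RUM and satisfies*
$$
\mathrm{SR}^T(A)\le C\,T\,\frac{\log(\log N\,\log T)}{\log T}.
$$

Table 1 expresses the results as learning times.

| Class of rules | Guarantee | Periods necessary | Periods sufficient |
|---|---|---|---|
| Random utility | external regret | $\Omega(\kappa^{-2})$ | $O(\kappa^{-2})$ |
| Unrestricted | swap regret | $\Omega(\kappa^{-2})$ | $O(\kappa^{-2})$ |
| Random utility, regular, or substitutes | swap regret | $e^{\Omega(\kappa^{-1/7})}$ | $e^{O(\kappa^{-1}\log(1/\kappa))}$ |
| Recency-biased RUM | swap regret | $e^{\Omega(\kappa^{-1})}$ | $e^{O(\kappa^{-1}\log(1/\kappa))}$ |

*Table 1. Horizon needed to guarantee average regret $\kappa$, for fixed $N\ge4$ and $\kappa\to0$. The first two rows are classical.*

## 5. No-regret learning in games

Consider a finite game with payoffs in $[-1,1]$, played $T$ times. After each period, a player observes the expected payoff of each of her actions against the others' mixed strategies. Let $\sigma_T$ be the time average of the product distributions of play.

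The distribution $\sigma_T$ is a *$\kappa$-correlated equilibrium* if no player gains more than $\kappa$ by applying a map $\pi$ to her recommended action. A player's largest such gain equals her average swap regret along the play.

**Corollary 2.**

*(i) Suppose that every player has $N\ge3$ actions and uses Algorithm 1, with $T\ge3$. Then $\sigma_T$ is a $\kappa$-correlated equilibrium for $\kappa=C\log(\log N\log T)/\log T$.*

*(ii) For each $N\ge4$ there is a two-player game, with $N$ actions for player 1, that has the following property. For every $T\ge2$ and every regular rule for player 1, there is a random utility learner for player 2, with zero swap regret in this game, such that $\sigma_T$ is not a $\kappa$-correlated equilibrium for $\kappa=c_0(\log T)^{-7}$.*

In part (ii), the opponent's rule is chosen after that of player 1. The result limits what a player can guarantee by herself. It is not a lower bound for rules that are designed jointly for self-play.

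## 6. Related literature

The connection between conditional regret and correlated equilibrium is due to Foster and Vohra (1997) and Hart and Mas-Colell (2000). Blum and Mansour (2007) attain swap regret $O(\sqrt{TN\log N})$.

Dagan et al. (2024) and Peng and Rubinstein (2024) combine external regret learners operating at many time scales. Their guarantee depends only mildly on $N$, but requires a horizon exponential in the inverse accuracy. Proposition 2 is their telescoping argument, with discounting in place of restarts.

The same two papers prove nearly linear lower bounds for unrestricted learners; see Anagnostides et al. (2026) for such bounds in tree-form problems. In all of them the number of alternatives grows with the horizon, as the Blum–Mansour bound requires. Theorem 1 shows that, under regularity, four alternatives already force a nearly linear bound.

Earlier negative results for natural classes of learners concern particular uses of the past. Braverman et al. (2018) and Deng, Schneider and Sivan (2019) exploit mean-based learners, who follow the cumulative leader. Schneider and Vodrahalli (2024) show that mean-based learning on a sliding window has linear external regret, and that randomizing the window repairs this. Theorem 1 allows arbitrary dependence on the past. Since its class contains rules with sublinear swap regret, no linear lower bound is possible there.

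Collina, Gupta and Roth (2024) use no-swap-regret algorithms that are monotone in an alternative's own payoffs. That requirement is weaker than the substitutes property, and our results do not settle its cost.

Experimental violations of regularity go back to Huber, Payne and Puto (1982). Our use of regularity together with the avoidance of dominated mixtures has a static parallel in Gul and Pesendorfer (2006). The logarithm in Lemma 1 below is that of the triangular truncation (Kwapień and Pełczyński, 1970), and the dyadic construction behind it is standard.

## 7. Final remarks

For a fixed number $N\ge4$ of alternatives, random utility is compatible with the optimal rate for external regret, but with no polynomial rate for swap regret. Changing the correlation of the shocks or the weighting of the past does not remove this gap.

Three questions remain open. The best exponent of $\log T$ in Corollary 1 lies between $1$ and $7$, and we have not determined it. For $N=3$, our lower bound covers recency-biased RUMs but not all regular rules. Finally, we do not know whether own-payoff monotonicity alone permits a polynomial rate.

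## Appendix A. Proofs

We first record a trivial bound. On a menu with at least two alternatives, give payoff $1$ in period 1 to a least likely alternative and $-1$ to the others, and give zero payoffs afterwards. This shows that
$$
\mathrm{SR}^T(M)\ge1\qquad\text{whenever }|M|\ge2. \tag{1}
$$

**Lemma 1.** *Let $T\ge2$ and $K=\lceil\log_2T\rceil$. There are centered, jointly Gaussian paths $g,h$ such that:*

*(i) for each $t$, the variables $g_t$ and $h_t$ are independent standard normals;*

*(ii) $\mathbb E[g_sh_t]=1/K$ whenever $s<t$;*

*(iii) for each $\alpha$, the path $g\cos\alpha+h\sin\alpha$ has the law of $g$.*

*Proof.* Identify the periods with the first $T$ leaves of a complete binary tree of depth $K$. Attach independent standard normals $\xi_I,\zeta_I$ to each internal node $I$. Let $(g_t,h_t)$ be $K^{-1/2}$ times a sum over the $K$ ancestors $I$ of $t$. The summand is $(\xi_I,-\zeta_I)$ if $t$ lies below the left child of $I$, and $(\zeta_I,\xi_I)$ otherwise.

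Part (i) is immediate. For (ii), a common ancestor with $s$ and $t$ on the same side contributes zero to the covariance. The ancestor that separates them has $s$ on its left and contributes $\mathbb E\xi_I^2/K=1/K$. For (iii), the new path is obtained from $g$ by replacing every $(\xi_I,\zeta_I)$ with its rotation $(\xi_I\cos\alpha-\zeta_I\sin\alpha,\ \zeta_I\cos\alpha+\xi_I\sin\alpha)$. $\square$

### A.1. Proof of Proposition 1

For (i), fix $\omega$. An alternative that ranks first in $M'$ also ranks first in every submenu containing it.

For (ii), we may assume $|M|\ge2$. There is a Lagrange multiplier $\nu_M$ such that each $x^M_{it}$ is the unique maximizer of $x(\sum_{s<t}u_{is}-\nu_M)-\mathcal R_{it}(x)$ on $[0,1]$. This maximizer is nonincreasing in the multiplier. If $x^{M'}_{it}>x^M_{it}$ for some $i\in M$, then $\nu_{M'}<\nu_M$. It follows that $\sum_{j\in M}x^{M'}_{jt}>1$, which is impossible. $\square$

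### A.2. Proof of Theorem 1

By (1), it suffices to treat $T$ larger than an absolute constant. Suppose that $\rho\le(\log T)^{-7}$ and $\delta\le(\log T)^{-3}$. We derive a contradiction. All asymptotic statements refer to $T\to\infty$ and are uniform over rules and over $N$.

Let $K=\lceil\log_2T\rceil$ and set
$$
L=\log K,\quad \alpha=\frac1{KL^3},\quad\gamma=\alpha L,\quad\sigma=\frac1{K^2L^5},\quad n=K^2L^7,\quad r=\frac{L^9}{K^5}.
$$
These choices give
$$
n\sigma=L^2,\qquad\sigma=o(\gamma),\qquad nL\rho=o(r),\qquad L\Big(\frac r\sigma+\delta\Big)=o(\sigma). \tag{2}
$$
Call a quantity *negligible* if it is $O(K^{-j})$ for every $j$. For a standard normal $Z$, the quantity $\mathbb E(|Z|-L/4)_+\le e^{-L^2/32}$ is negligible.

Take $g,h$ from Lemma 1 and put $f=g\cos\alpha+h\sin\alpha$. Then $f$, $g$ and $-g$ have the same law, and $f_t-g_t$ has variance $2-2\cos\alpha\le\alpha^2$. Let $z$ be a copy of $g$ and let $\tau$ be uniform on $[-n,n]$, with $z$, $\tau$ and $(g,h)$ independent. For a random path $y$, write
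$$
\overline{\mathbb E}\,y=\frac1T\sum_{t=1}^T\mathbb E\,y_t .
$$

**Step 1: removing labels and payoff bounds.** Consider a list of two to four real paths. Assign distinct labels in $A$ to its entries uniformly at random. Divide the paths by $4nL$, truncate each coordinate to $[-1,1]$, and run the rule on the resulting menu. Let $p(v\mid v',\dots)$ be the path of choice probabilities of the entry $v$, averaged over the labels, when the other entries are $v',\dots$

These probabilities sum to one over the entries and do not depend on the order of the list. In period $t$ they depend only on coordinates before $t$. A uniform labeling restricts to a uniform labeling of any sublist. Hence, by convexity of the positive part,
$$
\overline{\mathbb E}\,\big(p(v\mid\text{list})-p(v\mid\text{sublist})\big)_+\le\delta . \tag{3}
$$

Call a random path *admissible* if it has the form $\beta z+\tau+y+d$, where $0\le\beta\le2n$, $y\in\{0,\pm f,\pm g\}$, and $d$ is a constant with $|d|\le2L$. An admissible path $v$ satisfies
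$$
(|v|-4nL)_+\le2n(|z|-L)_++(|y|-L)_+ ,
$$
so truncation changes it by a negligible amount in mean. Apply the swap regret bound to the map that replaces $v$ by $v'$ and fixes the other entries. For any list of two or three admissible paths, (2) gives
$$
\overline{\mathbb E}\big[p(v\mid v',\dots)\,(v'-v)\big]\le4nL\rho+\text{negligible}\le r. \tag{4}
$$

Inequality (4) implies that dominated entries are rarely chosen. In such a list, let $w$ be one of the entries other than $v$, or the midpoint of two of them. For $\mu>0$ and $p\in[0,1]$ we have $\mu p\le p\,(w-v)+(v+\mu-w)_+$. Therefore
$$
\overline{\mathbb E}\,(v+\mu-w)_+\le r\quad\Longrightarrow\quad\overline{\mathbb E}\,p(v\mid\cdots)\le\frac{2r}\mu . \tag{5}
$$
All paths to which we apply (4) and (5) are admissible.

**Step 2: the test menu.** For $\lambda\in[-L,L]$, define
$$
a=nz+\tau,\qquad b=a+f+\lambda-\gamma,\qquad c=a-g-\lambda-\gamma .
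$$
Integrals without limits are taken over $\lambda\in[-L,L]$. Put $x=p(a\mid b,c)$ and
$$
e=\big[p(b\mid a)-p(b\mid a,c)\big]+\big[p(c\mid a)-p(c\mid a,b)\big].
$$
Both paths depend on $\lambda$. Write $Q(y)=p(a+y\mid a)$ and
$$
B=\int\Big(Q(g+\lambda-\gamma)-\frac12\Big)\,d\lambda ,
$$
so that $|B|\le L$. By construction,
$$
x-e=1-Q(f+\lambda-\gamma)-Q(-g-\lambda-\gamma).
$$

We integrate this identity, first alone and then multiplied by $f+\lambda$. In the second term we use that $(a,f)$ has the law of $(a,g)$. In the third we replace $(g,h,\lambda)$ by $(-g,-h,-\lambda)$, which also changes the sign of $f$. This yields
$$
\int\overline{\mathbb E}\,(x-e)\,d\lambda=-2\,\overline{\mathbb E}B \tag{6}
$$
and, since $f$ and $g$ are centered,
$$
\int\overline{\mathbb E}\big[(x-e)(f+\lambda)\big]d\lambda
=\int\overline{\mathbb E}\big[Q(g+\lambda-\gamma)(f-g)\big]d\lambda
=\overline{\mathbb E}\big[B(f-g)\big]. \tag{7}
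$$

**Step 3: $B$ is correlated with $h$.** Fix $t$, and for $s<t$ write $g_s=g'_s+h_t/K$. By Lemma 1, $h_t$ is independent of the pair consisting of $(g'_s)_{s<t}$ and $a$. Conditional on this pair, $B_t=\psi(h_t/K)$, where
$$
\psi(y)=\int_{y-L}^{y+L}Q_t(g'+\lambda-\gamma)\,d\lambda-L .
$$
Here we use that $Q_t$ depends only on periods before $t$.

The function $\psi$ is Lipschitz, and its derivative is almost everywhere the difference of the integrand at the two endpoints. Gaussian integration by parts gives
$$
\mathbb E[B_th_t]=\frac1K\,\mathbb E\big[Q_t(g+L-\gamma)-Q_t(g-L-\gamma)\big].
$$
By (5) with $\mu=1$, we have $\overline{\mathbb E}\,Q(g+L-\gamma)\ge1-2r$ and $\overline{\mathbb E}\,Q(g-L-\gamma)\le2r$. Hence $\overline{\mathbb E}[Bh]\ge(1-4r)/K$. Since $f-g=h\sin\alpha-g(1-\cos\alpha)$ and $|B|\le L$,
$$
\overline{\mathbb E}\big[B(f-g)\big]\ge\frac{(1-4r)\sin\alpha}K-\frac{\alpha^2L}2=(1-o(1))\frac\alpha K . \tag{8}
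$$

**Step 4: an upper bound on the probability of $a$.** Introduce a fourth entry $c'=2a-b+2\sigma$. Four applications of (3) give
$$
\begin{aligned}
\overline{\mathbb E}\,p(b\mid a,c)
&\ge1-\overline{\mathbb E}\big[p(a\mid b,c,c')+p(c\mid a,b,c')+p(c'\mid a,b,c)\big]-\delta\\
&\ge\overline{\mathbb E}\,p(b\mid c')-\overline{\mathbb E}\,p(a\mid b,c')-\overline{\mathbb E}\,p(c\mid c')-4\delta .
\end{aligned}
$$
The midpoint of $b$ and $c'$ is $a+\sigma$. Also $c+\sigma-c'=f-g-2\gamma-\sigma$, whose positive part has negligible mean because $\gamma=\alpha L$. So (5) bounds each of the two subtracted probabilities by $2r/\sigma$.

For real $y$, let
$$
H(y)=\overline{\mathbb E}\,p(a+\sigma+g+y\mid a+\sigma-g-y).
$$
The symmetry of $g$ gives $H(y)+H(-y)=1$, and hence $\int H(\lambda)\,d\lambda=L$. Moreover, $\overline{\mathbb E}\,p(b\mid c')=H(\lambda-\gamma-\sigma)$. As $0\le H\le1$,
$$
\int\overline{\mathbb E}\,p(b\mid a,c)\,d\lambda\ge L-\gamma-\sigma-8L\Big(\frac r\sigma+\delta\Big).
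$$

The same bound holds for $p(c\mid a,b)$. To obtain it, use $b'=2a-c+2\sigma$, for which $b+\sigma-b'=f-g-2\gamma-\sigma$ and $\overline{\mathbb E}\,p(c\mid b')=H(-\lambda-\gamma-\sigma)$. Subtracting both bounds from $2L$ and using (2), we get
$$
\int\overline{\mathbb E}\,x\,d\lambda\le2\gamma+O(\sigma). \tag{9}
$$

**Step 5: an upper bound on the mean of $B$.** This step shows that the DM has almost no systematic preference for $a+g$ over $a$.

Let $n'=\sqrt{n^2+1}$, $U=nz+g$ and $V=n'z$. If $\Sigma$ is the covariance matrix of $g$, then $U$ and $V$ both have covariance $(n^2+1)\Sigma$. Their cross-covariance $nn'\Sigma$ is symmetric. Thus $(U,V)$ and $(V,U)$ have the same law.

Put $a'=V+\tau-2\sigma$. Then $a'+\sigma-a=(n'-n)z-\sigma$. Its positive part has negligible mean, because $n'-n\le1/(2n)$ and $n\sigma=L^2$. By (5), $\overline{\mathbb E}\,p(a'\mid a)\le2r/\sigma$. For any random path $v$, three applications of (3) then give
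$$
\begin{aligned}
\overline{\mathbb E}\,p(v\mid a')
&\ge1-\overline{\mathbb E}\big[p(a\mid v,a')+p(a'\mid v,a)\big]-\delta\\
&\ge\overline{\mathbb E}\,p(v\mid a)-\frac{2r}\sigma-3\delta .
\end{aligned} \tag{10}
$$

Define
$$
G(y)=\overline{\mathbb E}\,p(U+\tau-2\sigma+y\mid V+\tau-2\sigma).
$$
Replacing $\tau$ by $\tau+y$ changes its law by at most $|y|/(2n)$ in total variation. Making this replacement in $G(-y)$ and exchanging $U$ with $V$ shows that
$$
G(y)+G(-y)\le1+\frac{|y|}{2n}.
$$

Let $\gamma'=\gamma-2\sigma\in(0,1)$. Each $U_t-V_t$ has variance at most $2$, so (5) with $\mu=1$ gives $G(y)\le2r$ whenever $|y+L|\le\gamma'$. Therefore
$$
\int G(\lambda-\gamma')\,d\lambda
=\int_{-L-\gamma'}^{-L+\gamma'}G(y)\,dy+\int_{-L+\gamma'}^{L-\gamma'}G(y)\,dy
\le4r+L-\gamma'+\frac{L^2}{4n}.
$$
Apply (10) to $v=a+g+\lambda-\gamma$. Its left side is then $G(\lambda-\gamma')$, and $p(v\mid a)=Q(g+\lambda-\gamma)$. Integrating and using (2), we obtain
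$$
\overline{\mathbb E}B\le-\gamma+O(\sigma). \tag{11}
$$

**Step 6: conclusion.** By (6), (9) and (11),
$$
\int\overline{\mathbb E}\,e\,d\lambda=\int\overline{\mathbb E}\,x\,d\lambda+2\,\overline{\mathbb E}B\le O(\sigma).
$$
By (3), the negative part of $e$ has mean at most $2\delta$ for each $\lambda$. Hence $\int\overline{\mathbb E}|e|\,d\lambda=O(\sigma)$. Since $|e|\le2$ and $|f+\lambda|\le2L+(|f|-L)_+$,
$$
\Big|\int\overline{\mathbb E}\big[e\,(f+\lambda)\big]d\lambda\Big|=O(L\sigma)=o(\alpha/K). \tag{12}
$$
By (9), we also have $\gamma\int\overline{\mathbb E}\,x\,d\lambda=O(\alpha^2L^2)=o(\alpha/K)$.

Now apply (4) to the swap of $a$ for $b$ in the test menu, where $b-a=f+\lambda-\gamma$. Using (7), (8) and (12),
$$
\begin{aligned}
2Lr&\ge\int\overline{\mathbb E}\big[x\,(f+\lambda-\gamma)\big]d\lambda\\
&=\overline{\mathbb E}\big[B(f-g)\big]+\int\overline{\mathbb E}\big[e\,(f+\lambda)\big]d\lambda-\gamma\int\overline{\mathbb E}\,x\,d\lambda\\
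&\ge(1-o(1))\frac\alpha K .
\end{aligned}
$$
The left side equals $2L^{10}/K^5$, while $\alpha/K=1/(K^2L^3)$. This is a contradiction for large $T$. $\square$

### A.3. Proof of Corollary 1

Let $R=\mathrm{SR}^T(A)$. We construct a regular rule $y$ with swap regret at most $4R$ on every menu. Theorem 1 then gives the result.

Given a menu $M$ with payoffs $v_{it}\in[-1,1]$, set $u_{it}=(1+v_{it})/2$ for $i\in M$ and $u_{it}=-1$ for $i\notin M$. Let $\ell^M_t=\sum_{j\notin M}x^A_{jt}(u)$. Swapping every alternative outside $M$ for one fixed member of $M$ shows that $\sum_t\ell^M_t\le R$.

If the original rule is regular, set $y^M(v)=x^M(u)$. This rule is regular as well.

If the original rule has the substitutes property, set $y^M_{it}(v)=x^A_{it}(u)+\ell^M_t/|M|$. Passing from $M$ to $M'\supseteq M$ raises only the payoffs of the alternatives in $M'\setminus M$. It therefore weakly lowers the probabilities of all alternatives in $M$ and outside $M'$. In particular, $\ell^{M'}_t\le\ell^M_t$, and $y$ is regular.

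In both cases the differences $y^M_{it}(v)-x^A_{it}(u)$, for $i\in M$, are nonnegative and sum to $\ell^M_t$. Measured in the payoffs $u$, the swap regret of $y$ is thus at most $R+\sum_t\ell^M_t\le2R$. Measured in $v$, it is at most $4R$. $\square$

### A.4. Proof of Theorem 2

Write $\bar\rho=\mathrm{SR}^T(A)/T$ and single out three alternatives $a,b,c$.

For $t\ge2$ we may assume that the weights sum to one. If their sum is positive, rescale the weights and shocks together. If it is zero, the choice ignores the payoffs, and uniform weights with a large shock for the chosen alternative reproduce it.

**Step 1: shocks are usually small.** Call period $t$ *quiet* if $t\ge2$ and $\max_i\epsilon_{it}-\epsilon_{jt}<1/64$ for both $j=a$ and $j=c$. Let $\nu$ be the time average of the probability that a period is not quiet.

Consider the constant payoffs equal to $1/128$ for $j$ and to $0$ for all other alternatives. If $t\ge2$ and the inequality for $j$ fails, then $j$ is not chosen and the DM loses $1/128$. Applying this to $j=a,c$ and using (1) gives
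$$
\nu\le256\bar\rho+1/T\le257\bar\rho .
$$

**Step 2: the payoffs.** Let $K=\lfloor\log_2T\rfloor+1$. Draw $P$ uniformly from $\{1,2,4,\dots,2^{K-1}\}$, and then $\phi$ uniformly from $\{0,\dots,P-1\}$. Draw independent fair bits $(\chi_j)_{j\in\mathbb Z}$. For integers $s$, put
$$
F_s=\sum_j\chi_j\big(P-|s-\phi-jP|\big)_+,\qquad I_s=\mathbf 1\{F_{s-1}=0\}.
$$
The sequence $F$ interpolates linearly between the values $P\chi_j$, so $F_s\ge0$ and $|F_s-F_{s-1}|\le1$. Set
$$
u_{at}=0,\qquad u_{bt}=\frac1{32}-I_t,\qquad u_{ct}=\frac1{64}-\frac{F_t-F_{t-1}}2 ,
$$
and give payoff $-1$ to any other alternative.

Fix $t$ and condition on a quiet realization of its weights and shocks. Write $w_k=w_{tk}$, with $w_k=0$ for $k\ge t$. Define $Y=\sum_kw_kI_{t-k}$ and
$$
Z=\sum_kw_k(F_{t-k}-F_{t-k-1})=\sum_k(w_k-w_{k+1})(F_{t-1}-F_{t-1-k}). \tag{13}
$$
The weighted payoffs of $a$, $b$ and $c$ are $0$, $\frac1{32}-Y$ and $\frac1{64}-\frac Z2$.

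If $I_t=1$, then $Z\le0$ by (13), so $c$ beats $a$. Thus, whenever $a$ is chosen in a quiet period, swapping it for $b$ gains $1/32$. On the other hand, $a$ is chosen if $Y\ge1/16$ and $Z\ge1/16$. We claim that
$$
\mathbb P\Big(Y\ge\frac1{16},\ Z\ge\frac1{16}\Big)\ge\frac1{512K}. \tag{14}
$$

**Step 3: proof of (14).** The sequence $W_k=w_1+\dots+w_k$ is concave, with $W_0=0$. Let $k_0$ be the first index with $W_{k_0}\ge1/2$. With probability $1/K$ we have $P\le k_0<2P$. In that case $W_P\ge1/4$ and $1-W_{P-1}\ge1/2$.

Write $t-1=\phi+(j-1)P+d$ with $d\in\{1,\dots,P\}$. Given $P$, the event
$$
d\ge3P/4,\qquad\chi_j=1,\qquad\chi_{j-1}=0
$$
has probability at least $1/16$. Condition on such values of $P$, $\phi$, $\chi_j$ and $\chi_{j-1}$.

The variable $Z$ is linear in the bits. Its coefficients sum to zero, because $F$ is constant when all bits equal one. The coefficient of $\chi_j$ is $W_d$, that of $\chi_{j-1}$ is $W_{d+P}-2W_d$, and later bits have coefficient zero. By (13), the bits $\chi_i$ with $i\le j-2$ have nonpositive coefficients. These coefficients sum to $-(W_{d+P}-W_d)\ge-W_P$.

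Hence $Z$ is nonincreasing in the remaining bits. Its conditional law is symmetric about a mean of at least $W_d-W_P/2\ge W_P/4\ge1/16$. So $Z\ge1/16$ with conditional probability at least $1/2$.

The variable $Y\in[0,1]$ is also nonincreasing in the bits. For $k\ge P$, the value $F_{t-k-1}$ involves at most two bits, both of index at most $j-1$. It therefore vanishes with conditional probability at least $1/4$. The conditional mean of $Y$ is then at least $(1-W_{P-1})/4\ge1/8$, so $Y\ge1/16$ with conditional probability at least $1/16$.

By the inequality of Harris (1960), two decreasing events of independent bits are nonnegatively correlated. The probability in (14) is therefore at least $\frac1K\cdot\frac1{16}\cdot\frac12\cdot\frac1{16}$, as claimed.

**Step 4: conclusion.** In a period that is not quiet, the swap loses at most $1$. Averaging over periods and over the random payoffs gives
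$$
\bar\rho\ge\frac{1-\nu}{2^{14}K}-\nu\ge\frac1{2^{14}K}-514\bar\rho .
$$
Thus $\bar\rho\ge c_0/\log T$. $\square$

### A.5. Proof of Proposition 2

Given $j$, the weights $m^{-j}(1-m^{-j})^{k-1}$ are nonincreasing in $k$, so the algorithm is a recency-biased RUM. If $\log T<2\log m$, the bound follows from $\mathrm{SR}^T(A)\le2T$. Assume otherwise. Then $m^J\le\sqrt T$ and $J\ge\log T/(4\log m)$.

Let $\varphi(\theta)=\eta\log\sum_ie^{\theta_i/\eta}$ and $q=\nabla\varphi$. We use the standard logit inequalities
$$
\langle q(\theta),\theta\rangle\ge\max_i\theta_i-\eta\log N,\qquad\|q(\theta+v)-q(\theta)\|_1\le\frac{\|v\|_\infty}\eta ,
$$
$$
\varphi(\theta+v)\le\varphi(\theta)+\langle q(\theta),v\rangle+\frac{\|v\|_\infty^2}{2\eta}.
$$
Put $V_j=\sum_{t=1}^T\max_i\theta^j_{it}$. The updates satisfy
$$
u_t=\theta^j_t+m^j(\theta^j_{t+1}-\theta^j_t),\qquad\|\theta^j_t\|_\infty\le1,\qquad\|\theta^j_{t+1}-\theta^j_t\|_\infty\le2m^{-j}.
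$$

Fix $j\ge1$. Substituting this expression for $u_t$ and telescoping $\varphi$ gives
$$
\sum_t\langle q(\theta^j_t),u_t\rangle\ge V_j-T\eta\log N-m^j-\frac{2T}{\eta m}.
$$

Next, let $y_t$ be the image of the distribution $q(\theta^j_t)$ under a swap map $\pi$. Then $\|y_{t+1}-y_t\|_1\le2m^{-j}/\eta$. Expressing $u_t$ through $\theta^{j-1}$ and summing by parts,
$$
\sum_t\langle y_t,u_t\rangle\le V_{j-1}+m^{j-1}\Big(1+\sum_{t<T}\|y_{t+1}-y_t\|_1\Big)\le V_{j-1}+m^{j-1}+\frac{2T}{\eta m}.
$$

Subtract the two estimates and average over $j=1,\dots,J$. The terms $V_{j-1}-V_j$ telescope, and $V_0-V_J\le2T$. Hence
$$
\mathrm{SR}^T(A)\le\frac{2T}J+T\eta\log N+\frac{4T}{\eta m}+2\sqrt T\le C\,T\,\frac{\log m}{\log T}.
$$
Since $\log m=O(\log(\log N\log T))$ for $N,T\ge3$, the result follows. $\square$

### A.6. Proof of Corollary 2

Part (i) is Proposition 2 applied to each player.

For (ii), let player 2 choose a vector $s\in\{-1,1\}^N$. Player 1 receives $s_i$ from action $i$, and player 2 always receives zero. Every vector in $[-1,1]^N$ is player 1's expected payoff vector against some mixed strategy.

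By Corollary 1, some sequence of such mixed strategies gives player 1 average swap regret greater than $c_0(\log T)^{-7}$, after decreasing $c_0$. Player 2 can generate this sequence as a random utility learner. In period $t$, her shock assigns utility one to an action drawn from the required mixed strategy and utility zero to the others. Her own swap regret is zero. $\square$
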